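# Is the Clique the Only Support? A Complexity Dichotomy for Seven Graph Searches

Claude

*Autonomous unpublished manuscript*

## Abstract

A connected graph on the candidates *supports* a preference profile, with respect to a graph search, if the search can visit the candidates in the order given by each voter. The complete graph supports every profile and therefore says nothing about it. We ask whether a given profile has any other support.

For generic search, breadth-first search (BFS), and depth-first search (DFS), this can be decided in polynomial time. For lexicographic BFS, lexicographic DFS, maximum cardinality search, and maximal neighborhood search, it is NP-complete when the number of voters is part of the input. For these four searches and every fixed $\varepsilon>0$, it is even NP-hard to distinguish profiles on $n$ candidates that have a planar support of treewidth at most three with at most $n+n^{\varepsilon}$ edges from profiles whose only support is complete. Hence, unless P = NP, the fewest edges of a support cannot be approximated within $(1/2-\varepsilon)n$ in polynomial time, although the complete graph achieves the ratio $n/2$.

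## 1 Introduction

### 1.1 Background

Single-peaked preferences [2] arrange the candidates on a path so that each voter's top candidates are always consecutive. The notion extends to trees [4, 9, 12] and to arbitrary connected graphs [5]. In the general version, each ranking must be a *generic search* (GS) of the graph: every candidate after the first is adjacent to a higher-ranked one. Escoffier, Spanjaard, and Tydrichová [5] proved that minimizing the number of edges, or the maximum degree, of such a graph is NP-hard. Huang, Janardhanan, and Reyzin [8], building on Angluin, Aspnes, and Reyzin [1], showed that the number of edges can be approximated within a factor logarithmic in the size of the profile.

Rong, Li, and Yang [10] replaced GS by six more selective searches. These are BFS, DFS, their lexicographic refinements LexBFS and LexDFS, maximum cardinality search (MCS), and maximal neighborhood search (MNS). They proved that both minimization problems are NP-hard for all six, and they recognized tree supports for DFS in polynomial time.

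Both [5] and [10] note that the complete graph supports every profile, and then look for an optimal support. This leaves a more basic question, which to our knowledge has not been asked:

> *Can one tell whether a profile has any support other than the complete graph?*

For GS the question is easy, because adding edges to a support gives a support. For the other searches an added edge can destroy a support, so it is not enough to test the graphs that miss a single edge.

### 1.2 Our Contributions

The answer divides the seven searches into two groups. Throughout, supports are connected and $n$ is the number of candidates.

For **GS, BFS, and DFS**, the supports of a profile are closed under union, and the question can be answered in polynomial time (Theorem 4.1).

For **LexBFS, LexDFS, MCS, and MNS**, the question is NP-complete, and the hardness comes with a very wide gap. For every fixed $\varepsilon>0$, it is NP-hard to distinguish the following two cases (Theorems 3.1–3.3):

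- the complete graph is the only support;
- there is a support with at most $n+n^\varepsilon$ edges and maximum degree at most $n^{\varepsilon}$ in the class listed below.

| Search $\mathcal S$ | Class $\mathcal C_{\mathcal S}$ |
|---|---|
| MCS, MNS | graphs of treewidth at most two |
| LexDFS | planar graphs of treewidth at most three |
| LexBFS | cactus graphs |

Our reductions use polynomially many voters. For MCS and MNS, treewidth two is best possible unless P = NP, since their tree supports can be recognized in polynomial time [10, 12].

For these four searches, the NP-hardness results of [10] thus become essentially tight inapproximability results: $(1/2-\varepsilon)n$ for the number of edges and $n^{1-\varepsilon}$ for the maximum degree (Corollary 3.2). It also follows that deciding whether a support exists is NP-hard for every graph class that contains $\mathcal C_{\mathcal S}$ and only finitely many complete graphs (Corollary 3.1).

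The same division appears in the number of voters needed to exclude every support but the complete graph. For $n\ge3$, it is at least $n/2$ in the first group and exactly three in the second (Proposition 4.1).

### 1.3 Motivation

A support is meant to explain a profile: adjacent candidates are similar, and voters explore them in a systematic way. The explanation lies in the missing edges. Hardness of exact minimization leaves room for an algorithm that finds a useful, if suboptimal, graph, and for GS there is one. Our results show that the choice of search matters here. Under four of the searches, unless P = NP, no efficient algorithm can always return a support with even one missing edge, even when promised a planar support with barely more edges than a tree.

## 2 Preliminaries

We write $[i]=\{1,\dots,i\}$. Orderings are written from left to right, and parentheses also denote concatenation.

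### 2.1 Graphs

Graphs are finite, simple, and undirected. We write $u\sim v$ if $u$ and $v$ are adjacent. A vertex *dominates* a set if it is adjacent to every other member of the set. It is *universal* if it dominates all vertices. A *cactus* is a connected graph in which no edge lies on two cycles. Cactus graphs have treewidth at most two, and graphs of treewidth at most two are planar. A graph on $n$ vertices is *$\varepsilon$-thin* if it has at most $n+n^\varepsilon$ edges and maximum degree at most $n^\varepsilon$.

### 2.2 Graph Search Paradigms

A search of a connected graph starts anywhere and visits the vertices one at a time. The *label* of an unvisited vertex is its set of visited neighbors.

- MNS chooses a vertex whose label is maximal under inclusion.
- MCS chooses a vertex whose label has maximum size.
- LexBFS chooses a vertex with a largest label, where the larger of two labels is the one containing the *earliest* vertex of their symmetric difference.
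- LexDFS does the same with the *latest* vertex of the symmetric difference.

GS, BFS, and DFS have their usual meanings, and we use them only through Lemma 2.1. An *$\mathcal S$-ordering* is an ordering that the search $\mathcal S$ can produce. In all seven searches, each vertex after the first has an earlier neighbor. In particular, the first two vertices are adjacent.

### 2.3 Properties of Search Orderings

**Lemma 2.1** (Corneil and Krueger [3]). *Let $\sigma$ be an ordering of a connected graph. It is a GS-, BFS-, or DFS-ordering if and only if, whenever $a<_\sigma b<_\sigma c$ and $a\sim c$, the vertex $b$ has a neighbor $d$ with, respectively,*
$$d<_\sigma b,\qquad d\le_\sigma a,\qquad\text{or}\qquad a\le_\sigma d<_\sigma b .$$
*Moreover, LexBFS-orderings are BFS-orderings, LexDFS-orderings are DFS-orderings, and LexBFS-, LexDFS-, and MCS-orderings are MNS-orderings.*

**Lemma 2.2.** *Let $\sigma$ be an MNS-ordering, let $X$ be the vertex set of a nonempty proper prefix, and let $w$ be the next vertex.*

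1. *If a vertex outside $X$ dominates $X$, then $X\cup\{w\}$ is a clique.*
2. *If $v\in X$ and $w$ has no neighbor in $X\setminus\{v\}$, then no vertex outside $X$ is adjacent both to $v$ and to a vertex of $X\setminus\{v\}$.*
3. *If $\sigma$ is a LexBFS-ordering and $y\notin X$ dominates $X$, then so does every vertex outside $X$ that precedes $y$.*

*Proof.* (1) Up to and including the choice of $w$, the label of the dominating vertex is the whole visited set. So the label of each chosen vertex is the whole visited set too.

(2) The label of such a vertex would strictly contain that of $w$.

(3) Suppose that $u\notin X$ precedes $y$ and misses a vertex of $X$. When $u$ is chosen, the earliest difference between the labels of $u$ and $y$ lies in $X$. It therefore favors $y$, a contradiction. ∎

The next lemma lets a single edge force all the others.

**Lemma 2.3.** *If $(a,\tau,b)$ and $(b,\tau,a)$ are both MNS-orderings of $G$ and $a\sim b$, then $G$ is complete.*

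*Proof.* Let $\tau=(v_1,v_2,\dots)$, and suppose that $\{a,b,v_1,\dots,v_{i-1}\}$ is a clique. Then $b$ dominates the prefix $(a,v_1,\dots,v_{i-1})$ of the first ordering, so $v_i$ does as well by Lemma 2.2(1). The second ordering gives $v_i\sim b$ in the same way. Induction on $i$ finishes the proof. ∎

### 2.4 Problem Definitions

A *profile* is a nonempty set $\Pi$ of orderings of a set $V$ of $n$ candidates. An *$\mathcal S$-support* of $\Pi$ is a connected graph on $V$ of which every member of $\Pi$ is an $\mathcal S$-ordering. We require connectivity, as in [5], since otherwise the edgeless graph would support every profile.

> **Nontrivial-$\mathcal S$-Support**
> **Input:** A set $V$ and a profile $\Pi$ on $V$.
> **Question:** Does $\Pi$ have an $\mathcal S$-support that is not complete?

The problem is in NP. For a graph class $\mathcal C$, we also consider the following promise problem.

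> **Gap-$\mathcal S$-Support$(\mathcal C,\varepsilon)$**
> **Input:** A set $V$ and a profile $\Pi$ on $V$.
> **Yes:** $\Pi$ has an $\varepsilon$-thin $\mathcal S$-support in $\mathcal C$.
> **No:** The complete graph is the only $\mathcal S$-support of $\Pi$.

## 3 Sparse Supports versus the Complete Graph

We reduce from two NP-complete problems [6, 11]. The first is 3-SAT with exactly three literals per clause. The second is Positive 1-in-3-SAT: given triples of distinct variables, is there an assignment that makes exactly one variable of each triple true?

**Outline of the Reductions.** From a formula $\varphi$ we build an auxiliary graph $H_0$ and a profile $\Pi$. Each satisfying assignment $\alpha$ adds a few edges to $H_0$, giving a graph $H_\alpha$. We then prove two implications.

- ($\Rightarrow$) If $\alpha$ satisfies $\varphi$, then $H_\alpha$ supports $\Pi$.
- ($\Leftarrow$) If $\Pi$ has any non-complete support, then $\varphi$ is satisfiable.

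We borrow two devices from [5, 8, 10]: forcing an edge by ranking its ends first, and encoding a solution in the neighborhood of one vertex. Those reductions rely on a budget to limit unwanted edges. We have no budget, so every harmful edge must force the support to be complete.

**Global Notations and Assumptions.** Fix $\varepsilon\in(0,1)$. Let $N$ be the number of variables and clauses of $\varphi$, which we may assume to be large, and let $k=\lceil(2/\varepsilon)\log_2N\rceil\ge 4$. The negation of a literal $\lambda$ is $\bar\lambda$.

Each $H_0$ has a hub $r$ and a *padding tree*. This is a complete binary tree with $k$ levels whose root is adjacent to $r$. In each reduction, $2^k\le n\le 2^k+O(N+k^2)$, and $H_\alpha$ has $n+O(N+k)$ edges and maximum degree $O(N+k)$. Since $n^\varepsilon\ge N^2$, the graph $H_\alpha$ is $\varepsilon$-thin. All constructions take polynomial time.

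### 3.1 MCS and MNS

**Theorem 3.1.** *For $\mathcal S\in\{\mathrm{MCS},\mathrm{MNS}\}$, Gap-$\mathcal S$-Support$(\mathcal C,\varepsilon)$ is NP-hard, where $\mathcal C$ is the class of graphs of treewidth at most two.*

*Proof.* Given an instance of Positive 1-in-3-SAT, replace each triple $\{x,y,z\}$ by the four clauses $x\vee y\vee z$, $\bar x\vee\bar y$, $\bar x\vee\bar z$, and $\bar y\vee\bar z$. Call the resulting formula $\varphi$. Every satisfying assignment makes exactly one literal true in each clause of size three.

The graph $H_0$ consists of the hub $r$, the padding tree, and:

- two pendant vertices $\ell,\ell'$ adjacent to $r$;
- a 5-cycle $(r,e,s,g,f)$;
- a 6-cycle $(r,c_x,a_x,d_x,a_{\bar x},c_{\bar x})$ for each variable $x$. We put $d_{\bar x}=d_x$.

The graph $H_\alpha$ adds the edge $sa_\lambda$ for every true literal $\lambda$. As $H_\alpha-r$ is a forest, $H_\alpha$ has treewidth at most two.

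The profile has one ordering for each prefix below. The last column is used in the correctness proof.

| Group | Prefix | Watched vertices |
|---|---|---|
| (i) | each of the ten ways to walk around the 5-cycle | the last one |
| (ii) | $(e,r,\ell,s,g,f)$ and $(\ell,r,\ell',e,s,g,f)$ | $f$ |
| (iii) | $(\ell,r,e,s,g,f)$ and $(\ell',r,e,s,g,f)$ | $f$ |
| (iv), each literal $\lambda$ | $(c_\lambda,r,e,s,a_\lambda,d_\lambda,a_{\bar\lambda},c_{\bar\lambda},g,f)$ | $a_\lambda,a_{\bar\lambda},c_{\bar\lambda},f$ |
| (v), each variable $x$ | $(a_x,c_x,r,e,s,g,f)$ | $s,f$ |
| | $(d_x,a_x,c_x,r,c_{\bar x},a_{\bar x},e,s,g,f)$ | $a_{\bar x},s,f$ |
| | $(a_{\bar x},d_x,a_x,c_x,r,c_{\bar x},e,s,g,f)$ | $c_{\bar x},s,f$ |
| (vi), each clause $\lambda\vee\mu$ | $(a_\lambda,c_\lambda,r,c_\mu,a_\mu,s,e,g,f)$ | $s,e,f$ |
| (vi), each clause $\lambda\vee\mu\vee\nu$ | $(a_\lambda,c_\lambda,r,c_\mu,a_\mu,c_\nu,a_\nu,s,e,g,f)$ | $e,f$ |

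Each prefix contains the 5-cycle. From each 6-cycle it contains, besides $r$, either nothing, or one pair $\{c_\lambda,a_\lambda\}$, or everything. We complete the prefix in three stages.

1. Finish the 6-cycles one at a time, in a fixed order. A begun cycle is finished by $(d_\lambda,a_{\bar\lambda},c_{\bar\lambda})$, and an untouched one by $(c_x,a_x,d_x,a_{\bar x},c_{\bar x})$.
2. List the padding tree level by level, in a fixed order.
3. List whichever of $\ell,\ell'$ remain.

The two orderings of group (iii) thus have the form $(\ell,\tau,\ell')$ and $(\ell',\tau,\ell)$.

($\Rightarrow$) Let $\alpha$ satisfy $\varphi$. A step is legal for MCS if the chosen vertex has a visited neighbor and no other unvisited vertex has two. We check that all steps are of this kind in $H_\alpha$.

Within each prefix, every vertex after the first has an earlier neighbor. For $s$ in group (vi), this holds because the clause is satisfied. Only the watched vertices can acquire a second visited neighbor while unvisited, and each is listed immediately after it does so. Here we use that $s$ is adjacent to exactly one of $a_x,a_{\bar x}$, and to exactly one of $a_\lambda,a_\mu,a_\nu$ for a clause of size three.

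At the end of the prefix, each unvisited vertex has at most one visited neighbor. While a 6-cycle is being finished, only the next vertex of the walk can have two. The remaining vertices have exactly one each. Hence $H_\alpha$ is an MCS-support, and so also an MNS-support.

($\Leftarrow$) Let $G$ be a non-complete MNS-support. This covers MCS-supports as well. The first two vertices of the orderings show that $G$ contains the 5-cycle, the edges $rc_\lambda$, and the paths $(a_{\bar x},d_x,a_x,c_x)$.

**Claim 1.** *The 5-cycle has no chord in $G$, and $s\not\sim c_\lambda$ for every literal $\lambda$.*

*Proof.* By Lemma 2.3, $\ell\not\sim\ell'$. Lemma 2.2(1), applied to the prefix $(\ell,r,\ell')$, shows that $\ell$ and $r$ have no common neighbor. So $e\not\sim\ell$, and the prefix $(e,r,\ell)$ shows that $e$ and $r$ have no common neighbor.

Let $u,v,w$ be consecutive on the 5-cycle, and suppose that $u$ and $v$ have no common neighbor. Then $w\not\sim u$, and the prefix $(w,v,u)$ shows that $v$ and $w$ have no common neighbor. Going around the cycle excludes every chord.

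In the prefix $(s,e,r,f)$, the only earlier neighbor of $f$ is therefore $r$. By Lemma 2.2(2), $c_\lambda$ is not adjacent to both $r$ and $s$. ∎

**Claim 2.** *For no variable $x$ is $s$ adjacent to both $a_x$ and $a_{\bar x}$.*

*Proof.* Consider the path $(v_1,\dots,v_7)=(a_{\bar x},d_x,a_x,c_x,r,e,s)$ in $G$. Any three or four consecutive vertices of this path, in order, begin an ordering in $\Pi$. We show for $i=7,6,5,4$ that $v_i$ is adjacent to neither $v_{i-2}$ nor $v_{i-3}$.

For $i=7$, this follows from Claim 1. Suppose that it holds for $i+1$. Apply Lemma 2.2(2) with $v=v_i$ and $w=v_{i+1}$.

- The prefix $(v_{i-1},v_i,v_{i+1})$ gives $v_{i-2}\not\sim v_i$, since $v_{i-2}\sim v_{i-1}$.
- The prefix $(v_{i-2},v_{i-1},v_i,v_{i+1})$ gives $v_{i-3}\not\sim v_i$, since $v_{i-3}\sim v_{i-2}$.

Thus $c_x$ is adjacent to neither $d_x$ nor $a_{\bar x}$. Lemma 2.2(2), applied to the prefix $(a_{\bar x},d_x,a_x,c_x)$, now proves the claim. ∎

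By Claim 2, some assignment makes true every literal $\lambda$ with $s\sim a_\lambda$. In the ordering of a clause, $s$ has an earlier neighbor. By Claim 1, this neighbor is $a_\lambda$ for a literal $\lambda$ of the clause. Hence $\varphi$ is satisfiable. ∎

### 3.2 LexDFS

A depth-first search cannot return to the hub between the literals of a clause, so we need different gadgets.

**Theorem 3.2.** *Gap-LexDFS-Support$(\mathcal C,\varepsilon)$ is NP-hard, where $\mathcal C$ is the class of planar graphs of treewidth at most three.*

*Proof.* Let $\varphi$ be an instance of 3-SAT. The graph $H_0$ has the hub $r$, the padding tree, a vertex $s$, and one gadget for each variable and each clause. Vertex names are local to a gadget.

- A *variable gadget* is a cycle $(y,\ p_1,a_1,q_1,\ m,\ p_2,a_2,q_2,\ u)$. Each of its seven vertices $v\notin\{y,u\}$ has two pendant neighbors $\ell_v,\ell'_v$, called *probes*.
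- A *clause gadget* is a cycle $(y,\ p_1,a_1,q_1,\ m,\ p_2,a_2,q_2,\ m',\ p_3,a_3,q_3,\ u)$ with the chord $mm'$.
- In every gadget, we add the edges $mr$ and $us$. For each $a_i$, we add a new vertex $t_i$ adjacent to $a_i$ and $s$.

Let $A$ be the set of all vertices $a_i$ of all gadgets. The graph $H_\alpha$ joins $s$ to exactly one vertex of $A$ in each gadget. In a clause gadget, this is some $a_i$ such that the $i$th literal is true. In the gadget of $x$, it is $a_1$ if $x$ is false and $a_2$ if $x$ is true. The graph $H_\alpha-s$ is outerplanar, so $H_\alpha$ is planar and has treewidth at most three.

In each gadget, let $W$ be the path that follows the cycle from $p_1$ to $u$ and avoids $y$. In a clause gadget, let
$$P_1=(p_1,a_1,q_1,m),\quad P_2=(p_2,a_2,q_2,m',m),\quad P_3=(q_3,a_3,p_3,m',m).$$
In the gadget of a variable $x$, let
$$Q_x=(m,q_1,a_1,p_1,y,u),\qquad Q_{\bar x}=(m,p_2,a_2,q_2,u).$$
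Obtain $Q^+_\lambda$ from $Q_\lambda$ by inserting $\ell_v$ immediately after $v$, for each of the first four vertices $v$ of $Q_\lambda$.

We use three groups of prefixes, all ending with $s$.

- (i) For each gadget: $(y,u,s)$, $(y,p_1,a_1,t_1,s)$, and $(W,s)$.
- (ii) For each clause and each $i\in[3]$, where $\lambda$ is the $i$th literal: $(P_i,r,Q^+_\lambda,s)$.
- (iii) For each vertex $v$ that has probes: a shortest path within its gadget from $v$ to a nearest $a_i$, followed by $(t_i,s)$.

We complete each prefix by repeatedly appending a vertex whose label *in $H_0$* is largest for LexDFS. Ties are broken in favor of $A$, and otherwise by a fixed order.

The completed orderings of groups (i) and (ii) go into $\Pi$. In group (iii), we delete $\ell_v$ and $\ell'_v$ from the completed ordering to obtain $(v,\tau)$. We then put into $\Pi$ the three orderings
$$(\ell_v,v,\tau,\ell'_v),\qquad(\ell'_v,v,\tau,\ell_v),\qquad(v,\ell_v,\ell'_v,\tau).\tag{$*$}$$

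($\Rightarrow$) Let $\alpha$ satisfy $\varphi$.

**Claim 3.** *Each prefix is legal for LexDFS in $H_\alpha$.*

*Proof.* Each prefix is a path, possibly with probes inserted. Consider a step, and let $v$ be the current end of the path. Visited probes occur in no label, so the largest labels belong to unvisited neighbors of $v$. The chosen vertex is such a neighbor. The step is therefore legal if every other unvisited neighbor of $v$ has label $\{v\}$.

This holds at all steps but one. The only case that depends on $\alpha$ is that of $s$ when $v\in A$ and $v\sim s$, and then no earlier vertex of the prefix is adjacent to $s$. In groups (i) and (iii), the reason is that $s$ has one neighbor in $A$ per gadget. In group (ii), the clause's $a_i$ is adjacent to $s$ only if $\lambda$ is true, whereas the vertex of $A$ on $Q_\lambda$ is adjacent to $s$ only if $\lambda$ is false.

The exception is the last step of $(W,s)$. There $y$ has label $\{p_1,u\}$ and $s$ has label $\{a_i,u\}$ for some $i$. Since $a_i$ is later than $p_1$, the step is legal. ∎

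**Claim 4.** *Each step of the completion is legal for LexDFS in $H_\alpha$.*

*Proof.* Since $H_0$ is connected, every appended vertex has an earlier neighbor in $H_0$. In particular, no probe precedes the vertex to which it is attached.

Let $a_i\in A$ lie outside the prefix. By inspection, none of its $H_0$-neighbors is in the prefix. Let $v\in\{p_i,q_i,t_i\}$ be the first of them to be appended. Apart from $a_i$ and its own probes, $v$ has just one neighbor, and that neighbor must already be visited. So, after $v$ is appended, its unvisited neighbors are $a_i$ and its probes, if it has any. All have $H_0$-label $\{v\}$, and the tie is broken in favor of $a_i$.

It follows that, whenever a vertex $w$ is appended, every other unvisited $a_i\in A$ has an empty label in $H_0$. Its label in $H_\alpha$ is contained in $\{s\}$, and hence in the label of the unvisited vertex $t_i$. Vertices outside $A$ have the same labels in both graphs, and the label of $w$ can only grow from $H_0$ to $H_\alpha$. Thus $w$ has a largest label in $H_\alpha$. ∎

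It remains to consider $(*)$. By the two claims, $(v,\tau)$ is a LexDFS-ordering of the connected graph $H_\alpha-\{\ell_v,\ell'_v\}$. Once $v$ is visited, its unvisited probes have label $\{v\}$, which is the smallest nonempty label that can occur. They may therefore wait until the end. They may also be visited directly after $v$, or serve as the start. So $H_\alpha$ supports $\Pi$.

($\Leftarrow$) Let $G$ be a non-complete LexDFS-support. By Lemma 2.3 and $(*)$, $\ell_v\not\sim\ell'_v$. These two vertices are consecutive in $(v,\ell_v,\ell'_v,\tau)$, so the DFS condition of Lemma 2.1 shows that $\ell_v$ has no neighbor in $\tau$. Hence $v$ is the only neighbor of $\ell_v$ in $G$.

In every gadget, group (i) gives $y\sim u$ and $y\sim p_1$. Lemma 2.2(2), applied to the prefix $(W,s)$, shows that $s$ has a neighbor in $W-u$.

Call a literal $\lambda$ *rejected* if $s$ is adjacent to one of the first four vertices of $Q_\lambda$. For each variable $x$, these two sets of four vertices cover $W-u$, so $x$ or $\bar x$ is rejected. Hence some assignment makes true every literal that is not rejected.

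Consider a clause. The paths $P_1,P_2,P_3$ cover $W-u$, so $s$ has a neighbor on some $P_i$. Let $\lambda$ be the $i$th literal, and let $v$ be one of the first four vertices of $Q_\lambda$. In the corresponding ordering of group (ii), $v$ comes after $P_i$, comes before $s$, and is followed immediately by $\ell_v$. Lemma 2.2(2) gives $s\not\sim v$. So $\lambda$ is not rejected, and the clause is satisfied. ∎

### 3.3 LexBFS

In a sparse graph, LexBFS cannot postpone a neighbor of the hub to the very end, so we do not use Lemma 2.3. Instead, a family of odd cycles spreads a harmful edge one level at a time.

**Theorem 3.3.** *Gap-LexBFS-Support$(\mathcal C,\varepsilon)$ is NP-hard, where $\mathcal C$ is the class of cactus graphs.*

*Proof.* Let $\varphi$ be an instance of 3-SAT. The graph $H_0$ consists of the hub $r$, the padding tree, and:

- for each variable $x$, a 5-cycle $(r,c_x,a_x,a_{\bar x},c_{\bar x})$ and an isolated vertex $b_x$;
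- for each clause $C$, three paths $(r,c_{C,i},a_{C,i})$ with $i\in[3]$, and an isolated vertex $b_C$;
- for each $j\in\{2,\dots,k\}$, a cycle $Z_j=(r,p^j_1,\dots,p^j_j,q^j_j,\dots,q^j_1)$;
- a path $(r,t_1,\dots,t_k)$.

The graph $H_\alpha$ joins $b_x$ to $a_\lambda$, where $\lambda\in\{x,\bar x\}$ is true. It joins $b_C$ to one $a_{C,i}$ such that the $i$th literal of $C$ is true. Thus $H_\alpha$ is a cactus whose cycles are all odd.

Let $L_j$ be the set of vertices at distance $j$ from $r$ when each $b$-vertex is attached to an $a$-vertex, and let $L_{\le j}=L_0\cup\dots\cup L_j$. All $b$-vertices lie in $L_3$, and $L_{\le k}=V$. We call the paths $p^j=(p^j_1,\dots,p^j_j)$, $q^j=(q^j_1,\dots,q^j_j)$, and $t=(t_1,\dots,t_k)$ *markers*. We call the sets $\{c_x,c_{\bar x}\}$ and $\{c_{C,1},c_{C,2},c_{C,3}\}$ *bundles*.

Each ordering in $\Pi$ is produced by a queue-based BFS with a prescribed start. The neighbors of $r$ are enqueued according to an ordering $\rho$ of $L_1$. Other ties follow a fixed order in which $c_x<b_x<c_{\bar x}$ for all $x$. Every bundle is consecutive in $\rho$, unless it is displayed otherwise below.

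- (i) For each ordered pair of distinct markers, start at $r$. Let $\rho$ begin with the first vertex of one marker and end with the first vertex of the other. We say that these markers are *first* and *last*; they are then first and last in every level that they meet.
- (ii) For each $j$, start with $(p^j_j,q^j_j)$.
- (iii) For each $i\in[k]$ and each neighbor $v$ of $t_i$, start with $(t_i,v)$. Let $\rho$ end with $q^k_1$.
- (iv) For each variable $x$, start with $(a_x,a_{\bar x})$.
- (v) For each variable $x$, start at $r$. Let $\rho$ begin with $(c_x,p^2_1,c_{\bar x})$.
- (vi) For each clause $C$, start at $r$. Let $\rho$ begin with $(c_{C,1},c_{C,2},c_{C,3},t_1)$.
- (vii) For each clause $C$ and each $i\in[3]$, where the $i$th literal is $\lambda\in\{x,\bar x\}$, start at $r$. Let $\rho$ begin with $(c_\lambda,c_{C,i},c_{\bar\lambda})$, followed by the rest of the bundle of $C$.

We run these searches on $H_0$ with each $b_x$ attached to $a_x$ and each $b_C$ attached to $a_{C,1}$. The one exception is that, in (vii), the vertex $b_x$ belonging to $\lambda$ is attached to $a_\lambda$.

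($\Rightarrow$) Let $\alpha$ satisfy $\varphi$. We first show that the same searches produce the same orderings on $H_\alpha$. The $b$-vertices are pendant, so only their positions are at issue. If a bundle is enqueued consecutively, then the possible parents of its $b$-vertex are consecutive and have no other children. The position of that $b$-vertex is then independent of its parent. Three cases remain.

- In (iv), the ordering begins with $(a_x,a_{\bar x},c_x,b_x,c_{\bar x},r)$ for either parent of $b_x$.
- In (v), the only vertex between $a_x$ and $a_{\bar x}$ is $p^2_2$, which has no children.
- In (vii), $L_3$ begins with $(b_x,b_C)$. Indeed, if $b_C$ is attached to $a_{C,i}$, then $\lambda$ is true and $b_x$ is attached to $a_\lambda$. Otherwise the parent of $b_C$ follows both $a_x$ and $a_{\bar x}$.

We next show that these BFS-orderings are LexBFS-orderings. As $H_\alpha$ is a cactus with odd cycles, every vertex other than the start has exactly one neighbor in the previous distance layer from the start. Each cycle has one edge inside a layer, and there are no other such edges.

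The later end of such an edge is always the only child of its parent. For a cycle entered through $r$, that parent is some $c_\lambda$, $p^j_{j-1}$, or $q^j_{j-1}$. For the starting cycle in (ii) or (iv), the later end is $r$, with parent $p^j_1$ or $c_x$.

Hence, when a vertex is chosen, the label of each of its unvisited siblings contains only their common parent. Every other unvisited vertex has an empty label or a later first neighbor. So each step is legal for LexBFS.

($\Leftarrow$) Let $G$ be a non-complete LexBFS-support.

**Claim 5.** *In $G$, the hub $r$ has no neighbor outside $L_1$.*

*Proof.* Suppose otherwise. Apply Lemma 2.2(3) with $X=\{r\}$ to orderings of group (i). With $p^2$ first, we get $r\sim p^2_2$. With $p^2$ last, we then get that $r$ dominates $L_{\le2}$.

*Step 1: $r$ is universal and $Z_k$ is a clique.* Suppose that $r$ dominates $L_{\le j}$, where $2\le j\le k$. In ordering (ii) for $j$, the vertices before $r$ are exactly those of $Z_j-r$. So $Z_j$ is a clique by Lemma 2.2(1).

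Take the ordering of group (i) with $p^j$ first and $q^j$ last. The vertex $q^j_j$ is last in $L_j$ and dominates the prefix $(r,p^j_1)$. By Lemma 2.2(3), $p^j_1$ dominates $L_{\le j}$.

If $j<k$, some ordering of group (iii) begins with the set $\{r,t_1,\dots,t_j\}$, followed by $t_{j+1}$. For odd $j$, start at $t_{(j+1)/2}$ and move first toward $r$. For even $j$, start at $t_{j/2}$ and move first away from $r$. Since $p^j_1$ dominates this set, Lemma 2.2(1) gives $t_{j+1}\sim r$. An ordering of group (i) with $t$ last then shows that $r$ dominates $L_{\le j+1}$. Step 1 follows by induction.

*Step 2: $G$ is complete.* Suppose that all vertices of $L_{\le j-1}$ are universal, where $j\in[k]$. This holds for $j=1$.

Take the ordering of group (i) with $q^k$ first and $p^k$ last. It begins with the set $L_{\le j-1}\cup\{q^k_j\}$, which is dominated by its final vertex $p^k_k$. By Lemma 2.2(3), $q^k_j$ is universal.

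In the ordering of group (iii) that starts at $t_k$, the vertex $q^k_j$ is the last member of $L_{\le j}\cup\{t_k\}$. So this set is a clique by Lemma 2.2(1). If $j=k$, then $G$ is complete.

If $j<k$, take an ordering of group (i) with $t$ last. Its final vertex $t_k$ dominates the prefix $L_{\le j}$. By Lemma 2.2(3), all vertices of $L_{\le j}$ are universal. Step 2 follows by induction, and it contradicts the choice of $G$. ∎

**Claim 6.** *All neighbors of $t_2$ and $t_3$ lie on $t$, and all neighbors of $p^2_2$ lie on $Z_2-r$. Moreover, $t_2\sim t_3$, and $t_3$ has no neighbor in $L_{\le1}$.*

*Proof.* Each $v\in\{t_2,t_3,p^2_2\}$ starts an ordering of group (ii) or (iii). Since $v\not\sim r$ by Claim 5, Lemma 2.2(3) shows that all neighbors of $v$ precede $r$ in that ordering. This proves the first sentence.

Some ordering begins with $(t_2,t_3)$, so $t_2\sim t_3$. Another begins with $(t_1,t_2,r)$. If $t_3\sim t_1$, then Lemma 2.2(1) would give $r\sim t_2$, contrary to Claim 5. ∎

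The rest of the proof uses the BFS condition of Lemma 2.1. In an ordering of group (i) with $t$ first, $t_3$ precedes all $b$-vertices. By Claim 6, no $b$-vertex has a neighbor in $L_{\le1}$.

Consider ordering (vi) for a clause $C$. In it, $L_2$ begins with $(a_{C,1},a_{C,2},a_{C,3},t_2)$ and $L_3$ begins with $(b_C,t_3)$. The earliest neighbor of $t_3$ is $t_2$. This has two consequences.

- No $b_x$ is adjacent to any $a_{C,i}$, since $b_x$ follows $t_3$.
- The vertex $b_C$ has a neighbor no later than $t_2$. By Claim 6, this neighbor is not $t_2$, so $b_C\sim a_{C,i}$ for some $i$.

Now take ordering (vii) for this $C$ and $i$. In it, $L_2$ begins with $(a_\lambda,a_{C,i})$, and $b_x$ precedes $b_C$. So $b_x$ has a neighbor no later than $a_{C,i}$, and this neighbor can only be $a_\lambda$. Thus every clause contains a literal $\lambda\in\{x,\bar x\}$ with $b_x\sim a_\lambda$.

Finally, suppose that some $b_x$ is adjacent to both $a_x$ and $a_{\bar x}$. Ordering (iv) and Lemma 2.2(1) give $c_x\sim a_{\bar x}$. Ordering (v) begins with $(r,c_x)$ and places $p^2_2$ before $a_{\bar x}$. So $p^2_2$ is adjacent to $r$ or $c_x$, contrary to Claim 6.

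We may therefore make true every literal $\lambda\in\{x,\bar x\}$ with $b_x\sim a_\lambda$, and this satisfies $\varphi$. ∎

### 3.4 Consequences

In this subsection, $\mathcal S\in\{\mathrm{LexBFS},\mathrm{LexDFS},\mathrm{MCS},\mathrm{MNS}\}$, and $\mathcal C_{\mathcal S}$ is the class listed in Section 1.2.

**Corollary 3.1.** *Nontrivial-$\mathcal S$-Support is NP-complete. If a class $\mathcal D\supseteq\mathcal C_{\mathcal S}$ contains only finitely many complete graphs, then it is NP-hard to decide whether a profile has an $\mathcal S$-support in $\mathcal D$.*

*Proof.* On large instances of the gap problem, both questions have the same answer as the gap problem itself. ∎

For example, $\mathcal D$ may be the planar graphs, or the graphs of treewidth at most $w$ for any fixed $w\ge3$. Except for LexDFS, $w=2$ is covered too.

**Corollary 3.2.** *Fix $\varepsilon\in(0,1/2)$. Unless P = NP, no polynomial-time algorithm approximates the minimum number of edges of an $\mathcal S$-support within $(1/2-\varepsilon)n$, or its smallest possible maximum degree within $n^{1-\varepsilon}$.*

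*Proof.* Use the gap problem with parameter $\varepsilon/2$. For large $n$,
$$(1/2-\varepsilon)\,n\,(n+n^{\varepsilon/2})<\binom n2\qquad\text{and}\qquad n^{1-\varepsilon}\,n^{\varepsilon/2}<n-1 .$$
Either algorithm would therefore separate the two cases. ∎

Every support has at least $n-1$ edges, so the complete graph is an $n/2$-approximation. Hence the constant $1/2$ is optimal.

## 4 A Polynomial-time Algorithm for GS, BFS, and DFS

### 4.1 Largest Supports

We solve a more general problem, in which some pairs of candidates are forbidden to be adjacent. This is in the spirit of sandwich problems [7]. The algorithm is the standard propagation for dual-Horn formulas, one of the tractable cases in [11].

**Theorem 4.1.** *Let $\mathcal S\in\{\mathrm{GS},\mathrm{BFS},\mathrm{DFS}\}$.*

1. *The union of two $\mathcal S$-supports of a profile is an $\mathcal S$-support of it.*
2. *Given a profile and a graph $F$ on $V$, one can find in polynomial time the unique largest $\mathcal S$-support contained in $F$, or report that $F$ contains none.*

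*In particular, Nontrivial-$\mathcal S$-Support is solvable in polynomial time.*

*Proof.* For $\sigma\in\Pi$ and $a<_\sigma b$, let $R_\sigma(a,b)$ be the set of pairs $\{d,b\}$ with $d$ in the range that Lemma 2.1 specifies for $\mathcal S$. A connected graph $(V,E)$ is a support exactly when
$$\{a,c\}\in E\ \Longrightarrow\ E\cap R_\sigma(a,b)\neq\emptyset\qquad\text{for all }\sigma\in\Pi\text{ and }a<_\sigma b<_\sigma c .$$
Each implication has a single edge as its premise, so it is preserved under union. This proves (1).

For (2), start with $E=E(F)$. While some implication fails, delete its premise from $E$. There are $O(|\Pi|n^3)$ implications and at most $\binom n2$ deletions.

Every support contained in $F$ remains contained in $E$. Indeed, if it avoids $R_\sigma(a,b)$, then it also avoids $\{a,c\}$. At the end, all implications hold. If $(V,E)$ is connected, it is the largest support in $F$. Otherwise $F$ contains no support.

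To decide whether a non-complete support exists, apply (2) to each graph obtained by deleting one edge from the complete graph. ∎

### 4.2 How Many Voters Force the Complete Graph?

**Proposition 4.1.** *Let $n\ge3$. The least size of a profile on $n$ candidates whose only $\mathcal S$-support is complete is at least $n/2$ for GS, BFS, and DFS. It is exactly three for LexBFS, LexDFS, MCS, and MNS.*

*Proof.* For BFS, make the first vertex of every ordering universal. For GS and DFS, join all consecutive vertices of every ordering. By Lemma 2.1, the result is a support in each case. It has at most $|\Pi|(n-1)$ edges, so it is not complete if $|\Pi|<n/2$.

Now consider the other four searches. Given at most two orderings, choose distinct $u,v$ such that each ordering ends with one of them. Delete $uv$ from the complete graph. In each ordering, every vertex but the last is adjacent to all its predecessors, so this graph is a support.

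On the other hand, let $a,b$ be distinct candidates and let $\tau$ order the rest. In any support of $\{(a,b,\tau),(a,\tau,b),(b,\tau,a)\}$, the first ordering forces $a\sim b$. The support is then complete by Lemma 2.3. ∎

## 5 Concluding Remarks

We determined, for seven graph searches, the complexity of deciding whether a profile has a connected support other than the complete graph. For GS, BFS, and DFS, closure under union gives a polynomial-time algorithm. For LexBFS, LexDFS, MCS, and MNS, it is NP-hard to tell a very sparse planar support from the absence of any non-complete one.

Our results do not address the recognition of tree supports for BFS, which was posed in [10]. They also raise three further questions.

**Open Question 1.** Can treewidth three be lowered to two in Theorem 3.2? Treewidth one is tractable, since LexDFS and DFS agree on trees [10].

**Open Question 2.** Is Nontrivial-$\mathcal S$-Support NP-hard for a fixed number of voters, for any of the four hard searches? By Proposition 4.1, at least three voters would be needed.

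**Open Question 3.** How well can the sparsest BFS- or DFS-support be approximated? By Theorem 4.1, a gap whose negative side is the complete graph cannot be NP-hard for these searches unless P = NP.

## References

[1] D. Angluin, J. Aspnes, and L. Reyzin. Network construction with subgraph connectivity constraints. *Journal of Combinatorial Optimization* 29(2):418–432, 2015.

[2] D. Black. On the rationale of group decision-making. *Journal of Political Economy* 56(1):23–34, 1948.

[3] D. G. Corneil and R. M. Krueger. A unified view of graph searching. *SIAM Journal on Discrete Mathematics* 22(4):1259–1276, 2008.

[4] G. Demange. Single-peaked orders on a tree. *Mathematical Social Sciences* 3(4):389–396, 1982.

[5] B. Escoffier, O. Spanjaard, and M. Tydrichová. Recognizing single-peaked preferences on an arbitrary graph: Complexity and algorithms. *Discrete Applied Mathematics*, 2024. arXiv:2004.13602.

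[6] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[7] M. C. Golumbic, H. Kaplan, and R. Shamir. Graph sandwich problems. *Journal of Algorithms* 19(3):449–473, 1995.

[8] Y. Huang, M. V. Janardhanan, and L. Reyzin. Network construction with ordered constraints. In *FSTTCS 2017*, 34:1–34:13. arXiv:1702.07292.

[9] D. Peters, L. Yu, H. Chan, and E. Elkind. Preferences single-peaked on a tree: Multiwinner elections and structural results. *Journal of Artificial Intelligence Research* 73:231–276, 2022.

[10] G. Rong, X. Li, and Y. Yang. When graph traversal meets structured preferences: Unified framework and complexity results. arXiv:2605.04701, 2026.

[11] T. J. Schaefer. The complexity of satisfiability problems. In *STOC 1978*, 216–226.

[12] M. A. Trick. Recognizing single-peaked preferences on a tree. *Mathematical Social Sciences* 17(3):329–334, 1989.
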